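\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\calS}{{\mathcal S}}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tsp}{tsp}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title[Constrained Markov chains and the travelling salesman]{Constrained Markov Chains and the Travelling Salesman}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Markov chain on a finite metric space pays for the distance it covers. We construct a distribution on pairs of points, depending only on the metric, under which the mean cost of a commute is at least the length of the optimal travelling salesman tour. This holds for every irreducible homogeneous chain, reversible or not, with equality exactly when the chain follows an optimal tour. Hence the Held--Karp relaxation of the symmetric metric problem becomes exact when cuts are replaced by capacities.

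We apply the result to Monte Carlo chains on a finite connected graph whose target has disconnected support. Let $L$ be the least number of visits outside the support made by a closed walk covering the support. For chains of a fixed time period that are lazy on the support, a bias $\varepsilon$ forces the asymptotic variance of some empirical log-odds to be at least $(2L-o(1))/\varepsilon$. The constant $2L$ is attained, for all large periods, whenever some optimal walk enters each component of the support only once.
\end{abstract}

\maketitle

\section{Introduction}

In many Monte Carlo Markov chain (MCMC) problems the sampler cannot jump freely. Its moves must follow the edges of a graph, and some moves are more expensive than others. One then wants the best chain that the graph allows. For reversible chains and the spectral gap this is a convex problem, see \cite{BDX}. Without reversibility convexity is lost, and few exact answers are known.

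Cerqueti and De Santis \cite{CD,CDjournal} study a case in which the cost of moving is unavoidable. The graph is connected but the support of the target is not, so the chain has to cross states of target probability zero. They show that no homogeneous chain has the right limiting empirical distribution, that a suitable nonhomogeneous one has, and that homogeneous chains achieve any positive bias. The detailed study of the speed of convergence is left open in \cite{CD}. Rare crossings give a small bias and a large variance. Since the variance is governed by commute times, the issue is how cheaply a Markov chain can keep commuting between all pairs of states.

Some notation is needed to make this precise. As in \cite{CD}, a process is \emph{consistent} with an undirected graph $G=(\calS,E)$ if each of its steps either holds or follows an edge. Let $V$ be a finite set and $d$ a symmetric pseudometric on $V$, not identically zero. We write $\tsp(V,d)$ for the least length of a closed walk through all the points of $V$.

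\begin{definition}
Let $X=(X(t):t\in\N)$ be an irreducible homogeneous Markov chain on $V$, and let $x\ne y$. A \emph{commute} is the trajectory that starts at $x$ and stops at the first visit to $x$ after a visit to $y$. The \emph{commute cost} $K(x,y)$ is the expected sum of $d(X(t),X(t+1))$ over the steps of a commute.
\end{definition}

For a chain that runs around an optimal tour, all the commute costs equal $\tsp(V,d)$. A commute of a random chain may skip many points, and so could be cheaper. This raises the following question.

\begin{itemize}
\item[\textbf{Q:}] \emph{Is there a Markov chain whose commute costs are all smaller than the length of the optimal tour?}
\end{itemize}

There are three reasons to ask it:
\begin{itemize}
\item[a)] it governs the trade-off between bias and variance in the problem of \cite{CD};
\item[b)] it is the natural weighted form of the search for the fastest nonreversible chain on a graph;
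\item[c)] it asks whether a relaxation of the travelling salesman problem, based on capacities, is exact.
\end{itemize}

Several earlier results bear on \textbf{Q}. On a Hamiltonian graph with unit lengths, Hamiltonian cycles minimize suitable averages of the passage times; see Litvak and Ejov \cite{LE}, Borkar and Miclo \cite{BM}, and \cite[Proposition III.1]{FZH}.

Kirkland \cite{Kirkland} shows that the infimum of Kemeny's constant on a strongly connected digraph with $n$ vertices is $(2n-k-1)/2$, where $k$ is the length of a longest cycle. In an undirected graph such a cycle extends to a closed spanning walk of length $2n-k$. His theorem therefore answers \textbf{Q} in the negative for chains moving along the edges of a graph, when all the edges have unit length and all the vertices must be visited. Our final step also completes a cycle by a doubled forest.

For reversible chains the negative answer follows from Kirchhoff's formula, by doubling a random spanning tree. For general chains and metrics, comparing capacities with cuts bounds the largest commute cost from below by the Held--Karp value \cite{HK}, which is at least $\frac23\tsp(V,d)$ by Wolsey's theorem \cite{Wolsey}. This route cannot settle \textbf{Q}, since the Held--Karp value can be arbitrarily close to $\frac34\tsp(V,d)$.

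We prove that the answer to \textbf{Q} is negative for every finite symmetric metric and every irreducible homogeneous chain. The bound holds already on average, for a distribution on pairs that is chosen before the chain. The main new tool is a series law for nonreversible chains (Lemma \ref{series}). It rests on the cycle decomposition of Qian and Qian \cite{QQ} and on the determinant formulas for loop-erased walks, see \cite[Chapter 9]{LL}. It was suggested by Fomin's exchange of loops \cite{Fomin}, and it plays the role that the inequality of Nash-Williams \cite{NW} has for reversible chains.

\section{Main results}

The results are the following.
\begin{itemize}
\item[$(i)$] The tour length is the minimum, over irreducible homogeneous chains, of an explicit average of the commute costs. For a metric, only optimal tours attain it (Theorem \ref{main}).
\item[$(ii)$] The bound fails for walks with memory (Example \ref{memory}).
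\item[$(iii)$] The capacity version of the Held--Karp relaxation is exact for symmetric metrics (Corollary \ref{hk}).
\item[$(iv)$] For periodic samplers that are lazy on a disconnected support, a tour length bounds the product of bias and variance from below. The bound is asymptotically attained under a geometric condition (Theorem \ref{sampling}, in the next section).
\end{itemize}

Let $P$ be an irreducible transition matrix on $V$, with invariant distribution $\pi$. Write $\tau_U$ for the hitting time of a set or a point $U$, and $\tau_x^+$ for the first return time to $x$. The \emph{capacity} and the mean cost of a step are
$$
\capa(x,y)=\pi(x)\,\PP_x(\tau_y<\tau_x^+),\qquad D=\sum_{x,y}\pi(x)P(x,y)\,d(x,y).
$$
The capacity is the long-run frequency of commutes between $x$ and $y$. It is therefore symmetric, and its inverse is the mean commute time. The renewal-reward theorem gives the known identity
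\begin{equation}\label{KD}
K(x,y)=\frac{D}{\capa(x,y)};
\end{equation}
see \cite[Chapter 2]{AF} and \cite{BF}.

We first define the distribution on pairs. For $r\ge0$, join two points of $V$ when their distance is at most $r$. The connected components different from $V$ are the \emph{clusters at scale $r$}. Let $\alpha(A)$ be the Lebesgue measure of the set of scales at which $A$ is a cluster, and put
$$
\Lambda=\sum_A\alpha(A)\in(0,\infty),\qquad \rho(A)=\frac{\alpha(A)}{\Lambda}.
$$
Any two clusters are disjoint or nested.

\begin{definition}\label{nu}
Draw two independent clusters $A,B$ with distribution $\rho$, and set
$$
(A',B')=\begin{cases}(A,B)&\text{if }A\cap B=\emptyset,\\ (A,V\setminus B)&\text{if }A\subseteq B,\\ (V\setminus A,B)&\text{if }B\subsetneq A.\end{cases}
$$
Draw $x$ uniformly from $A'$ and $y$ uniformly from $B'$, independently. We denote by $\nu$ the distribution of $(x,y)$.
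\end{definition}

The sets $A'$ and $B'$ are nonempty and disjoint, and $\nu$ depends only on $d$. If $d$ is the distance of a connected graph with unit lengths, the clusters are the singletons and $\nu$ is uniform on the pairs of distinct vertices.

Next we decompose the chain into cycles. Along a path, keep a self-avoiding list of vertices, the \emph{stack}, which initially contains only the starting point. When the path moves to a vertex that is not on the stack, append it. When the stack is $(z_0,\dots,z_l)$ and the path moves to $z_j$, we say that the cycle $(z_j,\dots,z_l)$ is \emph{closed}, and the stack becomes $(z_0,\dots,z_j)$. Cycles are taken up to rotation, and a holding step closes a cycle with one vertex. We write $\ell(c)$ for the length of a cycle $c$ with respect to $d$.

An \emph{excursion} from $x$ is the trajectory from $x$ up to time $\tau_x^+$. Each of its steps belongs to exactly one of the cycles closed along it. Define
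\begin{equation}\label{wdef}
w(c)=\pi(x)\,\EE_x[\text{number of closings of $c$ during an excursion from $x$}].
\end{equation}
The next lemma is due to Qian and Qian \cite{QQ}. We include a proof because its formulas are used again.

\begin{lemma}\label{cycles}
The weights $w(c)$ do not depend on $x$, and $\sum_c w(c)\ell(c)=D$.
\end{lemma}

\begin{proof}
The weight $P(\gamma)$ of a path or a cycle $\gamma$ is the product of its transition probabilities. For nonempty $U\subseteq V$, let $\Delta(U)>0$ be the determinant of $I-P$ with the rows and columns of $U$ deleted, with $\Delta(V)=1$. By Cramer's rule, for $z\notin U$ the paths from $z$ to $z$ that avoid $U$, including the trivial one, have total weight
\begin{equation}\label{green}
\frac{\Delta(U\cup\{z\})}{\Delta(U)}=\frac{1}{\PP_z(\tau_U<\tau_z^+)}.
\end{equation}
A path has final stack $(z_0,\dots,z_l)$ if and only if it can be written as
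\begin{equation}\label{decomp}
\lambda_0,\ z_0\to z_1,\ \lambda_1,\ z_1\to z_2,\ \dots,\ z_{l-1}\to z_l,\ \lambda_l,
\end{equation}
where $\lambda_i$ goes from $z_i$ to $z_i$ and avoids $z_0,\dots,z_{i-1}$. This decomposition is unique.

Just before $c=(z_j,\dots,z_l)$ is closed in an excursion from $x$, the path has the form \eqref{decomp} with $\lambda_0$ trivial. Here $\eta=(z_0,\dots,z_j)$ is a self-avoiding path from $x$ that meets $c$ only at its last vertex. The factors \eqref{green} telescope, so the expected number of closings of $c$ with a given $\eta$ is
\begin{equation}\label{eta}
P(\eta)P(c)\,\frac{\Delta(\eta\cup c)}{\Delta(\{x\})}.
\end{equation}
We claim that $\sum_\eta P(\eta)\Delta(\eta\cup c)=\Delta(c)$. If $x\in c$, then $\eta$ is trivial and this is clear. If $x\notin c$, the same decomposition shows that $P(\eta)\Delta(\eta\cup c)/\Delta(c)$ is the probability that the chain started at $x$ has stack $\eta$ at time $\tau_c$. These probabilities sum to one. Thus
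$$
w(c)=\frac{\pi(x)}{\Delta(\{x\})}\,P(c)\,\Delta(c).
$$
The adjugate of $I-P$ is annihilated by $I-P$ on both sides, so all its rows are the same multiple of $\pi$. Its diagonal entries are the $\Delta(\{x\})$. Hence $\pi(x)/\Delta(\{x\})$ does not depend on $x$.

Finally, $\sum_cw(c)\ell(c)$ is $\pi(x)$ times the expected length of an excursion from $x$, and this equals $D$.
\end{proof}

A cycle \emph{crosses} a set $A$ if it has vertices both in $A$ and outside $A$. Put
$$
\omega(A)=\sum_{c\text{ crosses }A}w(c),\qquad \omega(A,B)=\sum_{c\text{ crosses }A\text{ and }B}w(c).
$$
These numbers do not change when a set is replaced by its complement. By irreducibility, $\omega(A)>0$ when $\emptyset\ne A\ne V$.

\begin{lemma}\label{series}
Let $A,B\subset V$ be disjoint, and let $x\in A$, $y\in B$. Then
\begin{equation}\label{serieslaw}
\frac1{\capa(x,y)}\ \ge\ \frac1{\omega(A)}+\frac1{\omega(B)}-\frac{\omega(A,B)}{\omega(A)\,\omega(B)}.
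\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa=\capa(x,y)$. Consider a closing of a cycle $(z_j,\dots,z_l)$ in an excursion from $x$, and decompose the path before it as in \eqref{decomp}. Call the closing \emph{clean} if none of $\lambda_{j+1},\dots,\lambda_l$ visits $y$. In words, $y$ is not visited after the first step of the cycle and before its last step. Define $w_0(c)$ as in \eqref{wdef}, counting only clean closings. We estimate $w_0$ in two ways.

Suppose that an excursion from $x$ visits $y$. At the time of the visit the stack is a path from $x\in A$ to $y\notin A$, so it contains a step leaving $A$. This step is later erased as part of a cycle. That cycle crosses $A$, and its closing is not clean. The excursions visiting $y$ have probability $\kappa/\pi(x)$, whence
\begin{equation}\label{upper}
\sum_{c\text{ crosses }A}w_0(c)\le\omega(A)-\kappa.
\end{equation}

We now show that
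\begin{equation}\label{lower}
w_0(c)\ge\frac{\kappa}{\omega(B)}\,w(c)\qquad\text{for every cycle $c$ disjoint from $B$}.
\end{equation}
For $U\not\ni y$, let $e(U)=\pi(y)\PP_y(\tau_U<\tau_y^+)$. By symmetry of the capacity, $e(\{x\})=\kappa$. An excursion from $y$ that leaves $B$ closes a cycle crossing $B$. By Lemma \ref{cycles} we may compute $w$ from the excursions from $y$, and so
\begin{equation}\label{exit}
e(V\setminus B)\le\omega(B).
\end{equation}

Fix $c$ disjoint from $B$, and fix $\eta$ as in \eqref{eta}. If $y\in\eta$, then all the closings counted in \eqref{eta} are clean, because $\lambda_{j+1},\dots,\lambda_l$ avoid $\eta$. This is enough, since $\kappa\le\omega(B)$ by \eqref{exit}.

Suppose that $y\notin\eta$. The sequences $(\lambda_{j+1},\dots,\lambda_l)$ have total weight $\Delta(\eta\cup c)/\Delta(\eta)$. Those avoiding $y$ have total weight $\Delta(\eta\cup c\cup\{y\})/\Delta(\eta\cup\{y\})$. By \eqref{green}, the clean closings form the fraction
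$$
\frac{\Delta(\eta\cup c\cup\{y\})/\Delta(\eta\cup c)}{\Delta(\eta\cup\{y\})/\Delta(\eta)}=\frac{e(\eta)}{e(\eta\cup c)}
$$
of \eqref{eta}. Since $x\in\eta$, we have $e(\eta)\ge\kappa$. An excursion from $y$ that meets $c$ but not $\eta$ leaves $B$ and misses $x$. The excursions from $y$ that visit $x$ also leave $B$. Therefore
$$
e(\eta\cup c)-e(\eta)\le e(V\setminus B)-\kappa\le\omega(B)-\kappa.
$$
It follows that $e(\eta\cup c)/e(\eta)\le\omega(B)/\kappa$. Summing over $\eta$ proves \eqref{lower}.

A cycle crossing $A$ has a vertex outside $B$, so either it crosses $B$ or it is disjoint from $B$. Thus the cycles that cross $A$ and are disjoint from $B$ have total weight $\omega(A)-\omega(A,B)$. From \eqref{upper} and \eqref{lower},
$$
\frac{\kappa}{\omega(B)}\bigl(\omega(A)-\omega(A,B)\bigr)\le\omega(A)-\kappa.
$$
Dividing by $\kappa\,\omega(A)$ gives \eqref{serieslaw}.
\end{proof}

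The last lemma is deterministic. For a cycle $c$, let
$$
s(c)=\sum_{A:\ c\text{ crosses }A}\rho(A)\in[0,1].
$$

\begin{lemma}\label{length}
Every cycle $c$ satisfies $\displaystyle \ell(c)\ge\frac{s(c)}{2-s(c)}\,\tsp(V,d)$.
\end{lemma}

\begin{proof}
Write $s=s(c)$. Each cluster at scale $r$ crossed by $c$ is left by a step of $c$ longer than $r$, and different clusters at that scale are left by different steps. Hence
\begin{equation}\label{la}
\ell(c)=\int_0^\infty\#\{\text{steps of $c$ longer than }r\}\,dr\ \ge\ \Lambda s.
\end{equation}

Now identify the vertices of $c$ to a single point, and take a minimum spanning tree of the resulting weighted graph. By Kruskal's algorith, its number of edges longer than $r$ is one less than the number of components formed by the edges of length at most $r$. This is the number of clusters at scale $r$ that are disjoint from $c$. Such clusters are not crossed by $c$. Integrating over $r$, we see that the tree has length at most $\Lambda(1-s)$. The cycle $c$ and two copies of each tree edge form a connected Eulerian multigraph on $V$, so
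\begin{equation}\label{lb}
\tsp(V,d)\le\ell(c)+2\Lambda(1-s).
\end{equation}
Multiplying \eqref{lb} by $s$ and using \eqref{la}, we obtain
$$
s\,\tsp(V,d)\le s\,\ell(c)+2(1-s)\,\ell(c)=(2-s)\,\ell(c).
$$
\end{proof}

We can now answer \textbf{Q}.

\begin{theorem}\label{main}
Let $d$ be a symmetric pseudometric on a finite set $V$, not identically zero, and let $\nu$ be as in Definition \ref{nu}. Every irreducible homogeneous Markov chain on $V$ satisfies
\begin{equation}\label{mainineq}
\sum_{x\ne y}\nu(x,y)\,K(x,y)\ \ge\ \tsp(V,d).
\end{equation}
Consequently, with minima over irreducible transition matrices,
$$
\min_P\ \max_{x\ne y}K(x,y)=\min_P\ \sum_{x\ne y}\nu(x,y)K(x,y)=\tsp(V,d).
$$
If $d$ is a metric, equality holds in \eqref{mainineq} if and only if the transitions of positive probability between distinct states form a directed Hamiltonian cycle of length $\tsp(V,d)$.
\end{theorem}

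\begin{proof}
For a cycle $c$, define
$$
F(c)=\sum_{A:\ c\text{ crosses }A}\frac{\rho(A)}{\omega(A)},\qquad
H(c)=\sum_{A:\ c\text{ crosses }A}\frac{\rho(A)}{\omega(A)^2}.
$$
Exchanging the order of summation gives
$$
\sum_cw(c)F(c)=1,\qquad \sum_cw(c)H(c)=\sum_A\frac{\rho(A)}{\omega(A)},
$$
$$
\sum_cw(c)F(c)^2=\sum_{A,B}\rho(A)\rho(B)\frac{\omega(A,B)}{\omega(A)\omega(B)}.
$$
Moreover $F(c)^2\le s(c)H(c)$, by the Cauchy--Schwarz inequality.

Apply Lemma \ref{series} to the sets $A',B'$ of Definition \ref{nu}, and recall that $\omega$ is invariant under complements. Averaging yields
\begin{equation}\label{first}
\sum_{x\ne y}\frac{\nu(x,y)}{\capa(x,y)}\ \ge\ \sum_cw(c)\bigl(2H(c)-F(c)^2\bigr)\ \ge\ \sum_{c:\,s(c)>0}w(c)F(c)^2\,\frac{2-s(c)}{s(c)}.
\end{equation}
On the other hand, Lemmas \ref{cycles} and \ref{length} give
\begin{equation}\label{second}
D\ \ge\ \tsp(V,d)\sum_cw(c)\,\frac{s(c)}{2-s(c)}.
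\end{equation}
Multiply \eqref{first} and \eqref{second}, and note that $F(c)=0$ when $s(c)=0$. By \eqref{KD} and a second use of Cauchy--Schwarz,
$$
\sum_{x\ne y}\nu(x,y)K(x,y)\ \ge\ \tsp(V,d)\Bigl(\sum_cw(c)F(c)\Bigr)^2=\tsp(V,d).
$$
This is \eqref{mainineq}.

By the triangle inequality, some Hamiltonian cycle has length $\tsp(V,d)$. If a chain follows a Hamiltonian cycle, with any holding probabilities smaller than one, then all its commute costs equal the length of the cycle. This gives the two minima, and the ``if'' part of the last assertion.

Suppose finally that $d$ is a metric and that equality holds in \eqref{mainineq}. Then equality holds in every instance of \eqref{serieslaw} that enters \eqref{first} with positive weight. Each singleton is a cluster of positive weight. Taking $A=B=\{x\}$, so that $B'=V\setminus\{x\}$, we find
$$
\capa(x,y)=\omega(\{x\})=\pi(x)\bigl(1-P(x,x)\bigr)\qquad\text{for all }y\ne x.
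$$
Thus an excursion that leaves $x$ almost surely visits all the other states. Hence every cycle of the transition graph with at least two vertices is Hamiltonian. Fix one such cycle. Any further transition between distinct states would be a chord, and would create a shorter cycle with at least two vertices. So the chain follows a Hamiltonian cycle, whose length must be $\tsp(V,d)$.
\end{proof}

For chains constrained on a graph, the theorem takes the following form.

\begin{corollary}\label{graphs}
Let $X$ be an irreducible homogeneous Markov chain consistent with a finite undirected graph $G$ with at least two vertices.
\begin{itemize}
\item[a.] Give the edges nonnegative lengths, and let $U$ be a set of at least two vertices. For some $x,y\in U$, the expected length of a commute between $x$ and $y$ is at least the length of a shortest closed walk through $U$.
\item[b.] The mean commute time, averaged uniformly over the pairs of distinct vertices, is at least the number of steps of a shortest closed spanning walk of $G$.
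\end{itemize}
\end{corollary}

\begin{proof}
Let $d$ be the shortest path distance on $U$; if it vanishes there is nothing to prove. The successive visits of $X$ to $U$ form an irreducible chain on $U$. Between two such visits $X$ travels at least the distance $d$. Theorem \ref{main} now gives a. For b., take unit lengths and let $U$ be the whole vertex set, so that $\nu$ is uniform.
\end{proof}

One might expect \eqref{mainineq} to hold along every trajectory. The next example shows that it does not, even for the worst pair.

\begin{example}\label{memory}
Join two vertices $a$ and $b$ by five internally disjoint paths with ten unit edges each. In a closed spanning walk, the multiplicities of the edges of one path all have the same parity, and the number of odd paths is even. Hence some path is even. An even path contributes at least $18$ steps and an odd path at least $10$. So the walk has length at least $58$.

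Choose two of the paths as outbound and the other three as inbound. Starting from $a$, make six round trips, using the outbound paths in rotation and the inbound paths in rotation. This closed walk has length $120$. When it is repeated, it makes at least two commutes per repetition between any two vertices, and at least three if both lie on outbound paths.

There are ten choices of the outbound paths, and every pair of vertices is of the latter kind for at least one choice. Repeat each of the ten walks $m$ times, and concatenate them. The resulting periodic walk has period $1200m$, and it makes at least $21m-O(1)$ commutes per period between any two vertices. Since $1200/21<58$, for large $m$ all its mean commute times are smaller than the optimal tour.
\end{example}

\subsection{A remark on the Held--Karp relaxation}
A \emph{circulation} is a nonnegative function $q$ on the ordered pairs of distinct points of $V$ such that $q(x):=\sum_yq(x,y)=\sum_yq(y,x)$ for all $x$. For a metric $d$, the Held--Karp value is the minimum of $\sum q(x,y)d(x,y)$ over the circulations that send at least one unit out of every nonempty proper subset; see \cite{HK,GB}.

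If the support of $q$ is strongly connected and spans $V$, consider the chain with transition probabilities $q(x,y)/q(x)$, and set
$$
\capa_q(x,y)=q(x)\,\PP_x(\tau_y<\tau_x^+).
$$
For symmetric $q$ this is the effective conductance. In general it is at most the flow out of any set that contains $x$ and not $y$. Requiring $\capa_q\ge1$ therefore strengthens the Held--Karp constraints, and the strengthening closes the whole gap.

\begin{corollary}\label{hk}
Let $d$ be a symmetric metric on a finite set $V$ with at least two points. Over circulations with strongly connected spanning support,
$$
\min\Bigl\{\sum_{x\ne y}q(x,y)d(x,y)\ :\ \capa_q(x,y)\ge1\text{ for all }x\ne y\Bigr\}=\tsp(V,d),
$$
and the minimizers are exactly the indicators of the optimal directed Hamiltonian cycles. The same is true under the single constraint $\sum_{x\ne y}\nu(x,y)/\capa_q(x,y)\le1$.
\end{corollary}

\begin{proof}
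The invariant distribution of the chain is proportional to $q(x)$. So \eqref{KD} reads $K(x,y)=\sum_{u\ne v}q(u,v)d(u,v)/\capa_q(x,y)$. Under either constraint, the objective is therefore at least the left side of \eqref{mainineq}. A Hamiltonian cycle carrying a constant flow $\theta$ has all its capacities equal to $\theta$. Both assertions now follow from Theorem \ref{main}.
\end{proof}

The feasible sets are not convex in general, so the corollary does not give an efficient algorithm.

\section{Targets with disconnected support}

We return to the setting of \cite{CD}. Let $G=(\calS,E)$ be finite and connected, and let $\mu$ be a distribution whose support $V=\supp\mu$ induces a disconnected subgraph. For $x,y\in V$, let $d(x,y)$ be the least number of vertices outside $V$ on a path from $x$ to $y$. This is a pseudometric, and it is not identically zero. Let $\nu$ be the corresponding distribution of Definition \ref{nu}, and put
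$$
L=\tsp(V,d).
$$
Thus $L$ is the least number of visits outside $V$, counted with multiplicity, made by a closed walk of $G$ that covers $V$. We call a walk attaining $L$ \emph{optimal}.

\begin{definition}
A \emph{sampler of period $p$} is a Markov chain $X$ consistent with $G$ such that:
\begin{itemize}
\item its transition matrices satisfy $P_{t+p}=P_t$;
\item it is lazy on the support, that is, $P_t(x,x)\ge1/2$ for all $x\in V$ and all $t$;
\item the homogeneous chain $\widehat X(t)=(X(t),\,t\bmod p)$ starts in a single closed irreducible class.
\end{itemize}
\end{definition}

The homogeneous approximations in \cite[Remark 2]{CD} are samplers of period one. The empirical distribution of a sampler,
$$
\widehat\mu_t(x)=\frac1t\sum_{m=0}^{t-1}\one_{\{X(m)=x\}},
$$
converges almost surely to a distribution $\pi$. The \emph{bias} is $\max_{A\subseteq\calS}|\pi(A)-\mu(A)|$. When $\pi$ is positive on $V$, we set
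$$
v(x,y)=\lim_{t\to\infty}t\,\Var\Bigl(\frac{\widehat\mu_t(x)}{\pi(x)}-\frac{\widehat\mu_t(y)}{\pi(y)}\Bigr),\qquad x,y\in V.
$$
This is the variance in the central limit theorem for the empirical log-odds $\log(\widehat\mu_t(x)/\widehat\mu_t(y))$.

\begin{theorem}\label{sampling}
For every $p\ge1$ there are $C,\varepsilon_0>0$, depending only on $G$, $\mu$ and $p$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.
\begin{itemize}
\item[a.] Every sampler of period $p$ with bias at most $\varepsilon$ satisfies
$$
\max_{x,y\in V}v(x,y)\ \ge\ \sum_{x\ne y}\nu(x,y)v(x,y)\ \ge\ \frac{2L}{\varepsilon}-\frac{C}{\sqrt\varepsilon}.
$$
\item[b.] Suppose that some optimal walk with at most $p$ steps enters each component of $G[V]$ exactly once. Then there is a sampler of period $p$ with $\pi=(1-\varepsilon)\mu$ on $V$, hence with bias $\varepsilon$, such that
$$
\max_{x,y\in V}v(x,y)\ \le\ \frac{2L}{\varepsilon}+\frac{C}{\sqrt\varepsilon}.
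$$
\end{itemize}
\end{theorem}

\begin{proof}
All the constants below depend only on $G$, $\mu$ and $p$. We take $\varepsilon_0\le\frac12\min_V\mu$, so that $\pi\ge\mu/2$ on $V$.

We first express $v$ through capacities. Let $\widehat\pi$ and $\capa$ denote the invariant distribution and the capacities of $\widehat X$. For $x\in V$, laziness gives
\begin{equation}\label{lazy}
\widehat\pi(x,j)\ge\frac{2^{-p}\pi(x)}{p},\qquad \capa\bigl((x,0),(x,j)\bigr)\ge2^{-p}\,\widehat\pi(x,0)\quad(j\ne0).
\end{equation}
Let $\sigma(f)^2$ be the asymptotic variance of a function $f$ of $\widehat X$. Then $\sigma$ is a seminorm.

Put $g_z=\one_{\{z\}}/\widehat\pi(z)$. In a commute between $z$ and $z'$, the numbers of visits to these two states are independent geometric variables, with means $\widehat\pi(z)/\capa(z,z')$ and $\widehat\pi(z')/\capa(z,z')$. So the sum of $g_z-g_{z'}$ over a commute is centred. Dividing its variance by the mean duration $1/\capa(z,z')$ of a commute, we get
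\begin{equation}\label{var}
\sigma(g_z-g_{z'})^2=\frac2{\capa(z,z')}-\frac1{\widehat\pi(z)}-\frac1{\widehat\pi(z')}.
\end{equation}
By \eqref{lazy} and \eqref{var}, $\sigma(g_{(x,j)}-g_{(x,0)})$ is bounded by a constant. The function $\one_{\{x\}\times\Z_p}/\pi(x)$ is a convex combination of the $g_{(x,j)}$. Writing $\kappa(x,y)=\capa((x,0),(y,0))$, we conclude that
\begin{equation}\label{compare}
\Bigl|\sqrt{v(x,y)}-\sqrt{2/\kappa(x,y)}\Bigr|\le C_1\qquad\text{for distinct }x,y\in V.
\end{equation}

To prove a., consider the successive visits of $\widehat X$ to $V\times\{0\}$. They form an irreducible homogeneous chain on $V$. Between a visit to $(x,0)$ and the next one, say to $(x',0)$, the sampler spends at least $d(x,x')$ units of time outside $V$. The expected time spent outside $V$ in a commute between $(x,0)$ and $(y,0)$ is $\pi(\calS\setminus V)/\kappa(x,y)$, which is at most $\varepsilon/\kappa(x,y)$. Theorem \ref{main} therefore gives
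$$
\sum_{x\ne y}\frac{\nu(x,y)}{\kappa(x,y)}\ge\frac L\varepsilon.
$$
By \eqref{compare} and the triangle inequality in $L^2(\nu)$,
$$
\Bigl(\sum_{x\ne y}\nu(x,y)v(x,y)\Bigr)^{1/2}\ge\sqrt{2L/\varepsilon}-C_1,
$$
and a. follows.

To prove b., pad the given walk by holding at a vertex of $V$, so that it becomes $(u_j:j\in\Z_p)$. Put $\delta=\varepsilon/L$ and $\beta=\min_V\mu/(4p|\calS|)$. On $\calS\times\Z_p$, add together the following flows, for all $j$:
\begin{itemize}
\item $\delta$ from $(u_j,j)$ to $(u_{j+1},j+1)$;
\item $\beta$ from $(x,j)$ to $(y,j+1)$, for every ordered pair of distinct neighbours $x,y\in V$;
\item $m_x$ from $(x,j)$ to $(x,j+1)$, for every $x\in V$.
\end{itemize}
Here $m_x$ is defined by
$$
p\bigl(m_x+\beta\deg_{G[V]}(x)\bigr)+\delta\,\#\{j:u_j=x\}=(1-\varepsilon)\mu(x).
$$
At each state the inflow equals the outflow, which we call $\widehat\pi$. Its total mass is $1-\varepsilon+\delta L=1$. As $\varepsilon\to0$, we have $\widehat\pi(x,j)\to\mu(x)/p$ for $x\in V$, and the limit of $m_x$ is at least $\frac34\mu(x)/p$.

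Divide the flows by $\widehat\pi$, let the states of mass zero hold, and start from a vertex of $V$. For small $\varepsilon$ this defines a sampler of period $p$ with $\pi=(1-\varepsilon)\mu$ on $V$.

Call $W\times\Z_p$ a \emph{block} when $W$ is a component of $G[V]$. The second and third flows make each block strongly connected, through transitions whose probabilities are bounded below uniformly in $\varepsilon$. Hence $1/\kappa(x,y)=O(1)$ when $x$ and $y$ lie in the same component.

By the hypothesis on the walk, each block has a single exit transition. It carries flow $\delta$ and has probability $O(\varepsilon)$. After taking it, the chain moves deterministically to the next block. Thus the blocks are visited in a fixed cyclic order, and complete rounds occur with frequency $\delta$. Inside a block, the expected time needed to reach a given state of the block or to leave is $O(1)$. So a sojourn in the block misses that state with probability $O(\varepsilon)$.

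For $x$ and $y$ in different components, a round starting on entry to the block of $x$ therefore visits $(x,0)$ and then $(y,0)$ with probability $1-O(\varepsilon)$. It follows that $\kappa(x,y)\ge\delta(1-O(\varepsilon))$, that is, $1/\kappa(x,y)\le L/\varepsilon+O(1)$. Together with \eqref{compare}, this proves b.
\end{proof}

\begin{rem}
The hypothesis of b. holds for all large $p$ if, for each component of $G[V]$, its neighbours outside $V$ are pairwise adjacent. Indeed, one passage can cover the whole component at no cost, and every other passage can be bypassed.

For instance, take a connected graph with $n\ge3$ vertices whose shortest closed spanning walk has $h$ steps. Attach a new leaf to each vertex, and let $V$ be the set of the new leaves. Then $L=h+n$, and $h=n$ exactly when the graph is Hamiltonian. Computing the optimal constant is therefore NP-hard. Note also that $L$ depends on $\mu$ only through its support.
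\end{rem}

\begin{rem}
Since $\nu$ does not depend on the sampler, the bound is preserved when several samplers share the running time. Suppose that samplers of period $p$ have biases $\varepsilon_i\le\varepsilon$ and variances $v_i$, and let $\theta_i\ge0$ sum to one. By part a. and Cauchy--Schwarz,
$$
\Bigl(\sum_i\theta_i\varepsilon_i\Bigr)\max_{x,y}\sum_i\theta_iv_i(x,y)\ \ge\ 2L-O(\sqrt\varepsilon).
$$
\end{rem}

\begin{example}
Take the path $s^1,s^3,s^4,s^2$ with $\mu(s^1)=\mu(s^2)=1/2$, as in \cite[Example 1]{CD}. Here $L=4$, and the optimal variance is $(8+o(1))/\varepsilon$ for every period $p\ge6$.

A sampler of period one on this path is reversible. If its conductances are $c_1,c_2,c_3$, its bias is at least $c_1+2c_2+c_3$, and $1/\capa(s^1,s^2)=1/c_1+1/c_2+1/c_3$. By \eqref{var} and Cauchy--Schwarz, its variance is at least $(2(2+\sqrt2)^2-o(1))/\varepsilon$. So a period larger than one can be necessary in part b.
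\end{example}

\section{Conclusions}

On a finite space with a symmetric metric, the cheapest way for an irreducible homogeneous Markov chain to commute between all pairs of points is to follow an optimal travelling salesman tour. A single distribution on pairs certifies this against all such chains. For the constrained MCMC problem with disconnected support, the result bounds the product of bias and variance for all periodic samplers that are lazy on the support. It gives the exact constant, for large periods, when an optimal walk enters each component only once.

Three questions remain. We do not know whether the bound on the largest commute cost holds for asymmetric distances; symmetry is essential in Lemma \ref{length}, but Lemma \ref{series} does not involve $d$ at all. We have not determined the constant in Theorem \ref{sampling} when every optimal walk enters some component more than once. Finally, that theorem says nothing about general nonperiodic schedules, and Example \ref{memory} suggests that an extension to them needs further hypotheses.

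\end{document}
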